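# Sparse Linear Regression without Moment Assumptions in the Non-interactive Local Differential Privacy Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $k$-sparse linear regression in dimension $d$ with $n$ users under non-interactive local differential privacy (NLDP). Zhu, Ding, Aggarwal, Xu and Wang obtained $\ell_2$ error $\tilde O(d\sqrt k/(\sqrt n\epsilon))$ when covariates and responses are sub-Gaussian and $n\epsilon^2\ge\tilde\Omega(d^4)$. For heavy-tailed responses they obtained a slower rate, and they left heavy-tailed covariates open.

We give an $\epsilon$-NLDP algorithm with error $O(d\sqrt{k\log(ed/k)}/(\sqrt n\epsilon))$ for every $n$, **assuming no moment of the covariates or of the noise**, provided the noise is independent of the covariates or conditionally symmetric. This error is minimax optimal. Each user sends one bit, and the server runs in time $O(nd)$.

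For noise that is only conditionally centered, we determine the minimax rate up to constants for every Orlicz tail condition, again with no moment assumption on the covariates. Finally, in the $2p$-th moment model of Zhu et al., we improve the exponent of $1/(n\epsilon^2)$ from $\frac12-\frac1{2p}$ to $\frac12-\frac1{4p}$ and prove that this exponent is optimal.

## 1 Introduction

In the local model of differential privacy, people randomize their own records before a server sees them. The non-interactive version is the easiest to deploy, since every user reports once and no report depends on another. Sensitive quantities such as incomes and medical costs are often heavy-tailed, so it is natural to ask how well one can fit a linear model to such data from a single round of reports.

Sparse linear regression in the local model was studied by Wang and Xu [2] and then by Zhu et al. [1]. For sub-Gaussian data, [1] proves a non-interactive lower bound of $\Omega(\sqrt{dk\log(d/k)/(n\epsilon^2)})$ and gives an $(\epsilon,\delta)$-NLDP algorithm with error

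$$O\Big(\frac{d\log n\sqrt{k\log d\,\log(1/\delta)}}{\sqrt n\,\epsilon}\Big)\qquad\text{when } n\epsilon^2\ge\tilde\Omega(d^4).\tag{1}$$

If the response has only a moment of order $2p>2$, the guarantee becomes

$$\tilde O\big(d\sqrt k\,(n\epsilon^2)^{-\frac12+\frac1{2p}}\big).\tag{2}$$

Recent work [3] still lists the bounds of [1] as the known ones for this model.

Three questions remain. First, both (1) and (2) need sub-Gaussian covariates, and [1] leaves the removal of this assumption to future work. Second, it is not known whether (2) is optimal, and (2) gives nothing for noise with only a finite variance. Third, without privacy, robust regression attains the rate $n^{-1/2}$ even for Cauchy noise. A robust loss, however, is applied to the residual $y-\langle x,\theta\rangle$, and in a single round the users cannot be told which $\theta$ to use.

We answer all three questions. Throughout, let

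$$L=\log\frac{ed}{k},\qquad \eta=\sqrt{\frac{dkL}{n\epsilon^2}} .$$

Thus $\eta$ is the lower bound of [1], and $\sqrt d\,\eta$ is (1) up to logarithmic factors. Our contributions are as follows; Table 1 in the Appendix compares them with [1].

1. **No moments.** Suppose the noise has scale $\sigma\ge1$, measured by a quantile, and is independent of the covariates or conditionally symmetric. Then the minimax error is $\Theta(\min\{1,(\sqrt d+\sigma)\eta\})$. Both the covariates and the noise may be Cauchy. Each user reports a cosine of the residual at a random parameter, and the server reweights this report to any parameter it later needs.

2. **Every tail class.** Suppose instead that the noise $\zeta$ is conditionally centered and $\mathbb E[\Psi(|\zeta|/\sigma)\mid x]\le1$ for a convex function $\Psi$. Then the minimax error is $\Theta(\min\{1,(\sqrt d+\sigma\Psi^{-1}(1/\eta))\eta\})$, with constants independent of $\Psi$.

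3. **The heavy-tailed model of [1].** Under the assumptions behind (2), and for all $p>1/2$, we obtain error $O(\sqrt d\,\eta+\eta^{1-1/(2p)}\log^{1/(4p)}(e/\eta))$. We prove a lower bound with the same exponents. In a wide range of parameters it also matches the logarithm.

Related work and all proofs are in the Appendix.

## 2 Preliminaries

**Notations.** We write $\iota=\sqrt{-1}$, $a_+=\max\{a,0\}$, $a_-=(-a)_+$ and $\operatorname{sgn}0=0$. For a real or complex vector $z$, the vector $z_S$ keeps the coordinates in $S$ and sets the others to zero, and $\|z\|_{(q)}=\max_{|S|\le q}\|z_S\|_2$. The map $\operatorname{Trunc}(z,k')$ keeps the $k'$ entries of largest magnitude. The unit Euclidean ball is $\mathbb B_2$. When $\eta\le1$ we put $\ell=\log(e/\eta)$. We always assume $0<\epsilon\le1$. The privacy model is defined in Appendix B.

### 2.1 Problem Setting

The users hold i.i.d. copies of $(x,y)\in\mathbb R^d\times\mathbb R$, where

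$$y=\langle x,\theta^*\rangle+\zeta,\qquad\|\theta^*\|_0\le k,\qquad\|\theta^*\|_2\le1 .$$

The error of an estimator $\hat\theta$ is $\mathbb E\|\hat\theta-\theta^*\|_2$. Our condition on the covariates concerns only the bulk of their distribution.

**Assumption 1.** There are constants $K,\mu,\gamma>0$ such that, with $\rho=K\sqrt d$ and $\mathcal E=\{\|x\|_2\le\rho\}$,

$$\mathbb P(\mathcal E)\ge\tfrac12,\qquad\operatorname{Cov}(x\mid\mathcal E)\succeq\mu I,\qquad\mathbb E[xx^T\mid\mathcal E]\preceq\gamma I .$$

We consider two kinds of noise.

**Assumption 2.** Almost surely $\mathbb P(|\zeta|\le\sigma\mid x)\ge3/4$. Moreover, either $\zeta$ is independent of $x$, or the law of $\zeta$ given $x$ is symmetric about zero.

**Assumption 3.** Almost surely $\mathbb E[\zeta\mid x]=0$ and $\mathbb E[\Psi(|\zeta|/\sigma)\mid x]\le1$. Here $\Psi:[0,\infty)\to[0,\infty)$ is convex and strictly increasing, with $\Psi(0)=0$ and $\Psi(1)=1$.

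The last assumption is the heavy-tailed model of [1], extended from $p>1$ to $p>1/2$.

**Assumption 4.** The vector $x$ is centered and sub-Gaussian with variance proxy $\sigma_x^2$. Its covariance satisfies $\|\Sigma w\|_\infty\ge\kappa_\infty\|w\|_\infty$ for all $w$. Also $\|\theta^*\|_1\le1$, $\mathbb E[\zeta\mid x]=0$, and $\mathbb E|y|^{2p}\le M$ for some $p>1/2$.

The algorithms know $k$ and the parameters in these assumptions. The letters $c,C$ denote positive constants that may depend on $K,\mu,\gamma,\sigma_x,\kappa_\infty,p,M$, but not on $n,d,k,\epsilon,\sigma,\Psi$.

**Remark 1.** Under Assumption 1, up to half of the covariate distribution may lie anywhere outside the ball of radius $\rho$. The covariates of [1] satisfy Assumption 1 by Lemma 7, because applying the $\kappa_\infty$ condition to an eigenvector gives $\Sigma\succeq\kappa_\infty I$.

The standard multivariate Cauchy law satisfies it too. By rotational symmetry, both matrices in Assumption 1 equal $d^{-1}\mathbb E[\|x\|_2^2\mid\mathcal E]\,I$, and $\|x\|_2/\sqrt d$ lies between two positive absolute constants with probability at least $1/2$.

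## 3 Tight Analysis for Non-interactive Setting

### 3.1 Lower Bounds for Heavy-tailed Data

In this subsection $d\ge4$, $2\le k\le d$ and $\sigma\ge1$. The constants $K,\gamma,1/\mu,\sigma_x,1/\kappa_\infty$ exceed a sufficiently large absolute constant, and $M\ge\max\{5,4^p\}$. The minimax error of a class is the infimum, over $\epsilon$-NLDP algorithms, of the largest error on that class.

**Theorem 1.**

(a) Under Assumptions 1 and 2, the minimax error is at least $c\min\{1,(\sqrt d+\sigma)\eta\}$.

(b) Under Assumptions 1 and 3, it is at least $c\min\{1,(\sqrt d+\sigma\Psi^{-1}(1/\eta))\eta\}$.

The bound $c\min\{1,\sqrt d\,\eta\}$ already holds for $O(1)$-sub-Gaussian covariates with independent, symmetric noise in $[-1,1]$.

**Theorem 2.** Let $\eta\le1$ and $\Lambda=\min\{k,\log d,\ell\}$. Under Assumption 4, the minimax error is at least

$$c\min\Big\{\frac1{\sqrt k},\ \sqrt d\,\eta+\eta^{1-\frac1{2p}}\Lambda^{\frac1{4p}}\Big\}.$$

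**Remark 2.** The term $\sqrt d\,\eta$ is the light-tailed rate conjectured in [1]. It is the benchmark against which we measure the cost of heavy tails, so we prove it with one family that lies in all of our classes. The other terms come from the noise. The cap $1/\sqrt k$ comes from the $\ell_1$ constraint and also appears in the lower bound of [1].

The factor $\Lambda^{1/(4p)}$ uses non-interactivity. We split the regression function into two parts. The first is supported where $|\langle x,\theta^*\rangle|$ is unusually large, so it uses little of the moment budget. The second has no linear Fourier component, so a randomizer chosen in advance learns very little about it.

### 3.2 Efficient One-bit Algorithms

The algorithm of [1] perturbs clipped versions of $xx^T$ and $xy$. Under Assumption 2 these statistics need not have means, and clipping $y$ introduces bias. We work instead with a weighted characteristic function of the residual,

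$$\Phi(\theta)=\mathbb E\Big[1_{\mathcal E}\;e^{-\|x\|_2^2/(2\rho^2)}\;e^{\iota(y-\langle x,\theta\rangle)/R}\Big],\qquad R=2(\rho+\sigma).\tag{3}$$

Under Assumption 2, $|\Phi|$ is maximized exactly at $\theta^*$, whatever the tails of the noise. This is the principle behind the functional least squares of Chambers and Heathcote [4].

The difficulty is to learn $\Phi$ and $\nabla\Phi$ in one round. We let each user evaluate the residual at the random parameter $(R/\rho)g$, where $g\sim\mathcal N(0,I_d)$. To move this report to a point $\theta\in\mathbb B_2$, the server multiplies it by the likelihood ratio of $\mathcal N(\rho\theta/R,I_d)$ to $\mathcal N(0,I_d)$. This ratio has bounded variance in every dimension.

For a general loss, averaging over $g$ would blur the function. For a complex exponential it only produces the positive weight $e^{-\|x\|_2^2/(2\rho^2)}$ in (3), which does not move the maximizer.

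The server then runs iterative hard thresholding [5] on the stored reports. Put

$$c_\epsilon=\tanh\frac\epsilon2,\qquad\kappa=\frac{\mu}{250\gamma},\qquad\lambda=1-\frac\kappa2,\qquad k'=\min\{d,\ k+\lceil4k/\kappa^2\rceil\}.$$

Let $T\ge0$ be the smallest integer with $(1-\lambda)\lambda^Tn<1$, and let $m_t=\lfloor(1-\lambda)\lambda^{T-t}n\rfloor$ for $1\le t\le T$. Then $m_t\ge1$ and $\sum_tm_t\le n$.

> **Algorithm 1: Non-interactive LDP regression from cosine reports**
>
> 1. Set $R=2(\rho+\sigma)$. User $i$ has independent public coins $g_i\sim\mathcal N(0,I_d)$ and $\omega_i\sim\operatorname{Unif}[0,2\pi]$, and computes
> $$f_i=1\{\|x_i\|_2\le\rho\}\cos\Big(\frac{y_i}R-\frac{\langle g_i,x_i\rangle}\rho+\omega_i\Big).$$
> 2. User $i$ sends $z_i\in\{-1,1\}$, equal to $1$ with probability $(1+c_\epsilon f_i)/2$.
> 3. For $\theta\in\mathbb B_2$, write $\vartheta=\rho\theta/R$ and
> $$\Phi_i(\theta)=\frac{2z_i}{c_\epsilon}\exp\Big(-\iota\omega_i+\langle g_i,\vartheta\rangle-\frac{\|\vartheta\|_2^2}2\Big).$$
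> For a set $S$ of users, let $\hat\Phi$ be the projection of $|S|^{-1}\sum_{i\in S}\Phi_i(\theta)$ onto the complex unit disk, and define
> $$\hat D=\frac{\rho}{R|S|}\sum_{i\in S}\Phi_i(\theta)(g_i-\vartheta),\qquad\hat G_S(\theta)=-R^2\operatorname{Re}\big(\overline{\hat\Phi}\,\hat D\big).$$
> 4. The server fixes disjoint sets $S_1,\dots,S_T$ with $|S_t|=m_t$ and sets $\theta_0=0$. For $t=1,\dots,T$, it lets $\theta_t$ be the projection onto $\mathbb B_2$ of
> $$\operatorname{Trunc}\big(\theta_{t-1}-\gamma^{-1}\hat G_{S_t}(\theta_{t-1}),\,k'\big).$$
> It outputs $\hat\theta=\theta_T$.

**Theorem 3.** Algorithm 1 is $\epsilon$-NLDP and uses $O(nd)$ operations. The same holds for Algorithm 2 below.

The following is our main result.

**Theorem 4.** Under Assumptions 1 and 2, for all $n\ge1$ and $1\le k\le d$, the output of Algorithm 1 satisfies

$$\mathbb E\|\hat\theta-\theta^*\|_2\le C\min\Big\{1,\ \frac{(d+\sigma\sqrt d)\sqrt{k\log(ed/k)}}{\sqrt n\,\epsilon}\Big\}.$$

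**Remark 3.** Theorem 4 matches Theorem 1(a). Cauchy covariates, with Cauchy noise of any scale up to $\sqrt d$, therefore cost only a constant factor over the optimal rate for sub-Gaussian covariates with bounded noise.

Compared with (1), the privacy is pure and there is no factor $\log n$. A small constant error needs only $n\epsilon^2=O(kd^2L)$, in place of $\tilde\Omega(d^4)$. The users' randomizer depends on neither $n$ nor $k$.

**Remark 4.** Our upper bounds have high-probability versions. Run the algorithm on $O(\log(1/\delta'))$ equal groups of users, and return the output whose median distance to all the outputs is smallest. Let $B$ be the bound on the expected error for one group. By the Markov and Hoeffding inequalities, with probability $1-\delta'$ more than half of the outputs are within $4B$ of $\theta^*$. The returned output is then within $12B$.

**Estimation error for centered noise.** If the noise is only conditionally centered, $|\Phi|$ need not be maximized at $\theta^*$, so we return to least squares. Two observations handle heavy-tailed covariates. Discarding a record because of $x$ alone creates no bias, since $\mathbb E[\zeta\mid x]=0$. On the remaining records $|\langle x,\theta^*\rangle|\le\rho$, so clipping $y$ at $\rho+\tau$ has an effect only when $|\zeta|>\tau$. The extra $\rho$ in the clipping level costs $O(\sqrt d\,\eta)$, which is unavoidable anyway.

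> **Algorithm 2: Non-interactive LDP regression from bilinear reports**
>
> Given $\tau>0$, run Algorithm 1 with Steps 1 and 3 replaced as follows.
>
> **Step 1.** Set $R=\rho+\tau$. User $i$ has independent public coins $g_i\sim\mathcal N(0,I_d)$ and $g_i'\sim\mathcal N(0,I_{d+1})$. With $\tilde y_i=\operatorname{sgn}(y_i)\min\{|y_i|,R\}$ and $\bar x_i=(x_i,\tilde y_i)$, the user computes
> $$f_i=1\{\|x_i\|_2\le\rho\}\,\frac{\|x_i\|_2\|\bar x_i\|_2}{2\rho R}\,\operatorname{sgn}\langle g_i,x_i\rangle\,\operatorname{sgn}\langle g_i',\bar x_i\rangle .$$
> **Step 3.** Define
> $$\hat G_S(\theta)=\frac{\pi\rho R}{c_\epsilon|S|}\sum_{i\in S}z_i\,\langle g_i',(\theta,-1)\rangle\,g_i .$$

**Theorem 5.** Under Assumptions 1 and 3, Algorithm 2 with $\tau=\sigma\Psi^{-1}(1/\eta)$ satisfies

$$\mathbb E\|\hat\theta-\theta^*\|_2\le C\min\big\{1,\ (\sqrt d+\sigma\Psi^{-1}(1/\eta))\,\eta\big\}.$$

This matches Theorem 1(b). For $\Psi(t)=t^{2p}$ and $\sigma=1$, the minimax error is of order $\min\{1,\sqrt d\,\eta+\eta^{1-1/(2p)}\}$. Heavy tails thus cost nothing until $n\epsilon^2$ reaches order $kLd^{2p+1}$. Beyond that point, centered noise is polynomially harder than independent or symmetric noise.

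**Estimation error under unconditional moments.** The same algorithm applies when the tail condition is placed on the marginal law of $y$, as in [1].

**Theorem 6.** Suppose $\mathbb E[\zeta\mid x]=0$ and $\eta\le1$. Algorithm 2 has the following errors.

(a) Under Assumption 4, with $\tau=(\sqrt\ell/\eta)^{1/(2p)}$, the error is at most $C\big(\sqrt d\,\eta+\eta^{1-\frac1{2p}}\ell^{\frac1{4p}}\big)$.

(b) Under Assumption 1 and $\mathbb E|y|^{2p}\le M$ with $p>1/2$, and with $\tau=(\sqrt d/\eta)^{1/(2p)}$, the error is at most $C\big(\sqrt d\,\eta+\eta^{1-\frac1{2p}}d^{\frac1{4p}}\big)$.

(c) Under Assumption 1 with $O(1)$-sub-Gaussian $y$, and with $\tau=C\sqrt\ell$, the error is at most $C(\sqrt d+\sqrt\ell)\,\eta$.

**Remark 5.** Parts (a) and (c) cover every distribution allowed in (2) and (1), respectively. With four moments, the dependence on $n$ improves from $n^{-1/4}$ to $n^{-3/8}$, up to logarithms.

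Suppose the bound in (a) is $O(1/\sqrt k)$. By Theorem 2 it is then optimal up to the factor $(\ell/\Lambda)^{1/(4p)}$. In particular it is optimal up to constants when $k\ge\log d$ and $n\le d^{O(1)}$. Part (b) has the optimal exponent of $n$, but we do not claim that its factor $d^{1/(4p)}$ is necessary.

# Appendix

| Covariates | Noise or response | Upper bound in [1] | Our upper bound | Our lower bound |
|---|---|---|---|---|
| No moments | Independent or symmetric noise, no moments | none | $(\sqrt d+\sigma)\eta$ | matching |
| No moments | Centered noise, conditional tail $\Psi$ | none | $(\sqrt d+\sigma\Psi^{-1}(1/\eta))\eta$ | matching |
| Sub-Gaussian | Response with $2p$ moments | (2) | $\sqrt d\eta+\eta^{1-\frac1{2p}}\ell^{\frac1{4p}}$ | $\sqrt d\eta+\eta^{1-\frac1{2p}}\Lambda^{\frac1{4p}}$ |
| Sub-Gaussian | Sub-Gaussian response | (1) | $(\sqrt d+\sqrt\ell)\eta$ | $\sqrt d\eta$ |

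**Table 1.** Non-interactive $\ell_2$ errors, omitting constants and the caps $1$ and $1/\sqrt k$. The upper bounds of [1] need $n\epsilon^2\ge\tilde\Omega(d^4)$, and its lower bound is of order $\eta$.

## A Related Work

**Linear regression in the local model.** Perturbation of sufficient statistics is analyzed in [6], and $\ell_1$-constrained risk minimization in [7]. The closest works to ours are [1, 2]. Our Lemma 10 is a form of the private Fano method of [8], and the use of orthogonality with sparse priors follows [9, 1]. The exponent $\frac12-\frac1{4p}$ is the one found in [8] for a scalar mean, where it also comes from rare large values. The reports in Algorithm 2 are a bilinear version of the hemisphere randomizer of [8].

**Non-quadratic losses in one round.** Polynomial approximation is used in [7, 10], and [11] shows that general convex losses can need exponentially many users. Dufraiche et al. [12] obtain unbiased gradients for classification from a single Gaussian release, by inverting the Gaussian smoothing. Vepakomma et al. [13] combine randomly phased modulation of the covariates with Gaussian noise.

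Algorithm 1 combines the criterion of [4], random Fourier features [14] and likelihood-ratio gradients [15]. It leaves the smoothing in place, because for this criterion the smoothing only reweights the covariates.

**Heavy tails in the central model.** Sparse regression with heavy-tailed data and a trusted curator is studied in [16, 17, 18]. These methods evaluate gradients on raw records at adaptively chosen parameters, which a non-interactive local protocol cannot do.

## B Local Differential Privacy

A Markov kernel $Q$ from records to a standard Borel message space is $\epsilon$-private if $Q(B\mid w)\le e^\epsilon Q(B\mid w')$ for all records $w,w'$ and all events $B$.

An $\epsilon$-NLDP algorithm first draws public coins independently of the data. Given these coins, each user independently applies an $\epsilon$-private kernel to their own record. The server outputs a function of the coins and the messages.

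Our lower bounds allow public coins. Our algorithms can avoid them, at the price of longer messages, if each user draws the coins and sends them along with the bit.

## C Supporting Lemmas

**Lemma 7.** Let $x$ be centered, with covariance at least $aI$ and $\mathbb E\langle x,v\rangle^4\le B^2$ for all unit vectors $v$. Then Assumption 1 holds with $\mu=a/2$ and $\gamma=2B$, for every $K$ that is large enough in terms of $a$ and $B$.

*Proof.* Let $u=\langle x,v\rangle$, so that $\mathbb Eu^2\le B$. Markov's inequality gives $\mathbb P(\mathcal E^c)\le B/K^2\le1/2$, and hence $\mathbb E[u^2\mid\mathcal E]\le2B$. Since $\mathbb E[u1_{\mathcal E}]=-\mathbb E[u1_{\mathcal E^c}]$, Cauchy–Schwarz gives

$$\operatorname{Var}(u\mid\mathcal E)\ge\mathbb E[u^21_{\mathcal E}]-4(\mathbb E[u1_{\mathcal E^c}])^2\ge a-\frac{B^{3/2}}K-\frac{4B^2}{K^2}\ge\frac a2.\qquad\square$$

**Lemma 8.** Let $o\in\mathbb R^d$ be a unit vector, $\vartheta$ a multiple of $o$, and $\Pi=I-oo^T$. Let $(g_i,W_i,a_i)$, $i\le m$, be i.i.d., with $g_i\sim\mathcal N(0,I_d)$, $W_i\in\mathbb R$ and $a_i\in[-1,1]$. Suppose that $\Pi g_i$ is independent of $(W_i,\langle g_i,o\rangle)$ and that $\mathbb E[W_i^2(1+\langle g_i-\vartheta,o\rangle^2)]\le4$. Then $U=\frac1m\sum_ia_iW_i(g_i-\vartheta)$ satisfies

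$$\mathbb E\|U-\mathbb EU\|_{(q)}\le C\sqrt{\frac{q\log(ed/q)}m}\qquad(1\le q\le d).$$

*Proof.* Let $s_i$ be independent random signs. We use two standard inequalities, valid for any norm [19, Lemma 6.3 and Theorem 4.4]:

- For independent integrable vectors, $\mathbb E\|\sum(X_i-\mathbb EX_i)\|\le2\,\mathbb E\|\sum s_iX_i\|$.
- For fixed vectors $X_i$ and fixed $|a_i|\le1$, $\mathbb E\|\sum s_ia_iX_i\|\le\mathbb E\|\sum s_iX_i\|$.

Applying the first, and then the second conditionally on the triples, gives

$$\mathbb E\|U-\mathbb EU\|_{(q)}\le\frac2m\,\mathbb E\Big\|\sum_is_iW_i(g_i-\vartheta)\Big\|_{(q)} .$$

The component of this sum along $o$ has expected length at most $2\sqrt m$. The orthogonal component has the law of $(\sum_iW_i^2)^{1/2}\,\Pi g$ for an independent standard Gaussian $g$. Its expected norm is therefore at most $2\sqrt m\,(\mathbb E\|g\|_{(q)}+1)$. Finally, Jensen's inequality gives

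$$\exp\Big(\frac{\mathbb E\|g\|_{(q)}^2}{4q}\Big)\le\frac1q\sum_{j=1}^d\mathbb Ee^{g_j^2/4}=\frac{\sqrt2\,d}q.\qquad\square$$

From now on $q=\min\{d,k'+k\}$. Since $k\le q\le Ck$, we have $q\log(ed/q)\le CkL$.

**Lemma 9.** Suppose that for each fixed $\theta\in\mathbb B_2$ there is a symmetric matrix $H_\theta$ with $\frac\mu{250}I\preceq H_\theta\preceq\gamma I$ such that, for every nonempty set $S$ of users,

$$\mathbb E\|\hat G_S(\theta)-H_\theta(\theta-\theta^*)\|_{(q)}\le\frac a{\sqrt{|S|}}+\beta .$$

Then the output of Step 4 satisfies $\mathbb E\|\theta_T-\theta^*\|_2\le C(1/n+a/\sqrt n+\beta)$.

*Proof.* We first show that for every $z\in\mathbb R^d$,

$$\|\operatorname{Trunc}(z,k')-\theta^*\|_2\le(1+\kappa/2)\,\|z-\theta^*\|_{(q)} .\tag{4}$$

This is clear if $k'=d$. Otherwise let $F$ be the retained set and $F^*$ the support of $\theta^*$. We have $|F^*\setminus F|\le k$ and $|F\setminus F^*|\ge k'-k$, and retained entries are at least as large as discarded ones. Hence

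$$\|z_{F^*\setminus F}\|_2\le\sqrt{\frac k{k'-k}}\,\|z_{F\setminus F^*}\|_2\le\frac\kappa2\,\|(z-\theta^*)_{F\setminus F^*}\|_2 .$$

Since $z_F-\theta^*=(z-\theta^*)_{F\cup F^*}-z_{F^*\setminus F}$, inequality (4) follows.

Let $r_t=\mathbb E\|\theta_t-\theta^*\|_2$. The coins and reports of $S_t$ are independent of $\theta_{t-1}$. Projection onto $\mathbb B_2$ does not increase the distance to $\theta^*$, and $\|I-H_\theta/\gamma\|_2\le1-\kappa$. Using (4) and $(1+\kappa/2)(1-\kappa)\le\lambda$, we get

$$r_t\le\lambda r_{t-1}+\frac2\gamma\Big(\frac a{\sqrt{m_t}}+\beta\Big).$$

We have $m_t\ge\frac12(1-\lambda)\lambda^{T-t}n$, so $\sum_t\lambda^{T-t}/\sqrt{m_t}\le C/\sqrt n$. Also $\lambda^Tr_0\le C/n$. Unrolling the recursion proves the lemma. $\square$

## D Omitted Proofs

### D.1 Omitted Proofs in Section 3.1

Put $k_0=\min\{k-1,\lfloor d/4\rfloor\}$, $b=\lfloor d/(2k_0)\rfloor$ and $d_0=k_0b$. Then

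$$k_0\ge k/8,\qquad b\ge2,\qquad d/4\le d_0\le d/2,\qquad L\le\log(4eb)\le3\log(2b).$$

Divide the first $d_0$ coordinates into $k_0$ blocks of size $b$. Let $\mathcal V$ be the set of vectors that vanish outside these blocks and have exactly one nonzero entry, equal to $\pm k_0^{-1/2}$, in each block. Let $V$ be uniform on $\mathcal V$.

An *$\alpha$-family* is a collection of data distributions $P_{j,v}$, indexed by $j$ in a finite set and $v\in\mathcal V$, whose regression vectors agree with $\alpha v$ on the first $d_0$ coordinates. We omit $j$ when it takes one value. Let $J$ be uniform and independent of $V$, write $Pf=\int f\,dP$, and define

$$\Delta=\sup_{|f|\le1}\mathbb E_J\operatorname{Var}_V(P_{J,V}f).$$

**Lemma 10.** If an $\alpha$-family has $\Delta\le10^{-3}\eta^2/d$, then every $\epsilon$-NLDP algorithm has error at least $\alpha/6$ on some member.

*Proof.* We bound the error averaged over $(J,V)$, so we may condition on the public coins. Let $Q$ be the kernel of user $i$ and $Z_i$ the message. Let $Q_0=Q(\cdot\mid w_0)$ for a fixed record $w_0$.

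Each $Q(\cdot\mid w)$ has a density $\pi(z\mid w)\in[e^{-\epsilon},e^\epsilon]$ with respect to $Q_0$. Under $P_{j,v}$ the message has density $\pi_{j,v}(z)=P_{j,v}\pi(z\mid\cdot)$. Bounding the KL divergence by the $\chi^2$ divergence, and using $|\pi-1|\le e^\epsilon-1$, gives

$$I(V;Z_i\mid J)\le\mathbb E_J\int\frac{\operatorname{Var}_V\pi_{J,V}(z)}{\mathbb E_V\pi_{J,V}(z)}\,Q_0(dz)\le e^\epsilon(e^\epsilon-1)^2\Delta\le9\epsilon^2\Delta .$$

The messages $Z=(Z_1,\dots,Z_n)$ are independent given $(J,V)$, and the blocks $V^1,\dots,V^{k_0}$ are independent. Therefore

$$\sum_{a=1}^{k_0}I(V^a;Z,J)\le I(V;Z\mid J)\le9n\epsilon^2\Delta\le0.009\,kL\le\tfrac14k_0\log(2b).$$

Round each block of $\hat\theta/\alpha$ to the nearest of its $2b$ possible values, and let $F$ be the fraction of blocks decoded wrongly. Fano's inequality gives

$$\mathbb EF\ge1-\frac14-\frac{\log2}{\log(2b)}\ge\frac14 .$$

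Distinct values of a block are at least $\sqrt{2/k_0}$ apart, so a wrong block contributes at least $\alpha^2/(2k_0)$ to the squared error. Thus $\|\hat\theta-\theta^*\|_2\ge\alpha\sqrt{F/2}\ge\alpha F/\sqrt2$. Taking expectations finishes the proof. $\square$

Let $\xi$ be uniform on $\{-1,1\}^{d_0}$ and put $u_v=\langle\xi,v\rangle$. The law of $u_v$ does not depend on $v$, and we write $u$ for a variable with this law.

**Lemma 11.** For all real functions $h$ and $F$,

$$\operatorname{Var}_V\big(\mathbb E_\xi[F(\xi)h(u_V)]\big)\le\Big(\frac{(\mathbb E[uh(u)])^2}{d_0}+\frac{5\operatorname{Var}h(u)}{d_0^2}\Big)\mathbb EF^2\le\frac{6\operatorname{Var}h(u)}{d_0}\,\mathbb EF^2 .$$

*Proof.* Let $\chi_S(v)=\prod_{i\in S}\operatorname{sgn}v_i$. By symmetry, the Fourier expansion on the cube has the form

$$h(u_v)=\sum_{|S|\le k_0}\hat h_{|S|}\,\chi_S(v)\prod_{i\in S}\xi_i .$$

Here $\sqrt{k_0}\,\hat h_1=\mathbb E[uh(u)]$, and $\binom{k_0}s\hat h_s^2\le\operatorname{Var}h(u)$ for $s\ge1$.

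The law of $V$ is invariant under changing the sign of a coordinate. Hence the variables $\chi_S(V)$, $S\ne\emptyset$, are centered and orthogonal. Also $\mathbb E\chi_S(V)^2\le b^{-|S|}$. The variance in the lemma is therefore at most

$$\sum_{1\le|S|\le k_0}\hat F(S)^2\,\hat h_{|S|}^2\,b^{-|S|} .$$

For $s=1$ we have $\hat h_1^2/b=(\mathbb E[uh(u)])^2/d_0$. For $2\le s\le k_0$ we have

$$\binom{k_0}sb^s\ge\Big(\frac{k_0}s\Big)^2b^2\,2^{s-2}\ge\frac29d_0^2 .$$

Parseval's identity now gives the first inequality. The second follows from $(\mathbb E[uh(u)])^2\le\operatorname{Var}h(u)$. $\square$

The next lemma provides the light-tailed benchmark.

**Lemma 12.** For $0<\alpha\le1/4$ there is an $\alpha$-family with $\Delta\le C\alpha^2/d^2$. Its members have $O(1)$-sub-Gaussian covariates and independent, symmetric noise in $[-1,1]$, and they satisfy Assumptions 1, 2 and 3. If $\alpha\le1/(2\sqrt k)$, they also satisfy Assumption 4.

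*Proof.* **Construction.** Fix $j\in\{d_0+1,\dots,d\}$ and $v\in\mathcal V$. The first $d_0$ coordinates of $x$ are $\xi$. The coordinates beyond $d_0$, other than $j$, are standard Gaussian. Let $w$ and $\zeta$ have density $\operatorname{tri}(t)=(1-|t|)_+$. All of these variables are independent. With $e_j$ the $j$-th basis vector, set

$$x_j=2(w-\alpha u_v),\qquad\theta^*=\tfrac12e_j+\alpha v,\qquad y=\langle x,\theta^*\rangle+\zeta=w+\zeta .$$

**Assumptions.** The vector $\theta^*$ is $k$-sparse and lies in $\mathbb B_2$. We have $x=Ax^0$, where $A=I-2\alpha e_jv^T$ and $x^0$ has independent, centered, $O(1)$-sub-Gaussian coordinates with variances in $[2/3,1]$. Since $\|A-I\|_2\le1/2$, the vector $x$ is $O(1)$-sub-Gaussian and $\Sigma\succeq I/6$. Lemma 7 gives Assumption 1. Assumptions 2 and 3 hold because $|\zeta|\le1\le\sigma$.

If $\alpha\le1/(2\sqrt k)$, then $\|\theta^*\|_1\le1$, and the absolute row and column sums of $A^{-1}=I+2\alpha e_jv^T$ are at most $2$. The absolute row sums of $\Sigma^{-1}$ are then at most $6$. Together with $|y|\le2$, this gives Assumption 4.

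**Bound on $\Delta$.** Given $\xi$, the pair $(x_j,y)$ has density $\psi(t,y,u_v)$, where

$$\psi(t,y,u)=\tfrac12\operatorname{tri}(t/2+\alpha u)\operatorname{tri}(y-t/2-\alpha u).$$

The difference $|\psi(t,y,u)-\psi(t,y,0)|$ is at most $\alpha|u|$. It vanishes unless $|y|\le2$ and $|t|\le2+2\alpha|u|$. Let $\phi$ be the standard Gaussian density. Since $4\alpha^2\le1/4$ and $\mathbb P(|u|>s)\le2e^{-s^2/2}$,

$$\iint\frac{\operatorname{Var}_u\psi(t,y,u)}{\phi(t)}\,dt\,dy\le C\alpha^2\,\mathbb E\big[u^2(1+|u|)e^{4\alpha^2u^2}\big]\le C\alpha^2 .\tag{5}$$

Fix $f$ with $|f|\le1$. Let $f_0(\xi,y)$ be its average over independent standard Gaussian values of all coordinates beyond $d_0$. Let $f_0(\xi,y)+f_j(\xi,t,y)$ be the same average with $x_j=t$ held fixed. For fixed $(\xi,y)$, the functions $f_j$ are the projections of $f$ onto mutually orthogonal subspaces of Gaussian $L^2$. Hence

$$\sum_j\int f_j(\xi,t,y)^2\phi(t)\,dt\le1 .\tag{6}$$

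Now $P_{j,v}f=\iint\mathbb E_\xi[(f_0+f_j)\,\psi(t,y,u_v)]\,dt\,dy$. The part containing $f_0$ does not depend on $v$, because $\int\psi(t,y,u)\,dt$ does not depend on $u$. To the other part we apply Minkowski's inequality and Lemma 11, followed by Cauchy–Schwarz and (5):

$$\begin{aligned}\operatorname{Var}_V(P_{j,V}f)&\le\frac6{d_0}\Big(\int_{-2}^2\!\int\sqrt{\operatorname{Var}_u\psi\cdot\mathbb E_\xi f_j^2}\;dt\,dy\Big)^2\\&\le\frac{C\alpha^2}d\int_{-2}^2\!\int\mathbb E_\xi[f_j^2]\,\phi(t)\,dt\,dy .\end{aligned}$$

Averaging over the at least $d/2$ values of $j$ and using (6) gives $\Delta\le C\alpha^2/d^2$. $\square$

**Proof of Theorem 1.** Lemmas 10 and 12, with $\alpha=c\min\{1,\sqrt d\,\eta\}$ and $c$ small, prove the last sentence of the theorem. This settles both parts when $\eta>1$. It remains to prove the terms involving $\sigma$ when $\eta\le1$.

Generate $x$ as follows. Choose one of the $k_0$ blocks uniformly, fill it with independent uniform values $\pm\sqrt{k_0}$, and set the other blocks to zero. Fill the last $d-d_0$ coordinates with independent signs. Then $\|x\|_2^2=d$, $\mathbb Ex=0$ and $\mathbb Exx^T=I$, so Assumption 1 holds. Moreover $\langle x,v\rangle\in\{-1,1\}$ for every $v\in\mathcal V$.

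Let $\theta^*=\alpha v$. When $\langle x,v\rangle=\pm1$, draw $y$ from a law $N_\pm$ specified below. For $|f|\le1$ put $F(x)=\frac12\int f(x,y)\,(N_+-N_-)(dy)$, so that $|F|\le\operatorname{TV}(N_+,N_-)$. Then $P_vf$ equals $\langle v,\mathbb E[xF(x)]\rangle$ plus a term that does not depend on $v$. Since $\mathbb EVV^T\preceq I/d_0$, Bessel's inequality gives

$$\Delta\le\operatorname{TV}(N_+,N_-)^2/d_0 .$$

Thus Lemma 10 applies whenever $\operatorname{TV}(N_+,N_-)\le\eta/100$.

For (a), take $\alpha=\min\{1,\sigma\eta\}/100$ and let $N_\pm$ be uniform on $[\pm\alpha-\sigma,\pm\alpha+\sigma]$. The noise is independent of $x$ and uniform on $[-\sigma,\sigma]$. The total variation distance is at most $\alpha/\sigma\le\eta/100$.

For (b), take $\tau=\sigma\Psi^{-1}(1/\eta)$ and $\alpha=\min\{1,\tau\eta\}/100$. Let $N_\pm$ put mass $\alpha/\tau$ on $\pm\tau$ and the remaining mass on $0$. The total variation distance is $\alpha/\tau\le\eta/100$. The noise is conditionally centered, and convexity of $\Psi$ gives

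$$\mathbb E[\Psi(|\zeta|/\sigma)\mid x]\le\Psi\Big(\frac\alpha\sigma\Big)+\frac\alpha\tau\Psi\Big(\frac\tau\sigma\Big)\le\frac{2\alpha}\tau\Psi\Big(\frac\tau\sigma\Big)=\frac{2\alpha}{\tau\eta}\le1 .$$

In each case the error is at least $\alpha/6$. Taking the larger of this bound and the first one proves the theorem. $\square$

**Proof of Theorem 2.** Lemmas 10 and 12 give the lower bound $c\min\{k^{-1/2},\sqrt d\,\eta\}$. For the other term, put

$$r=2p,\qquad s=\lceil\Lambda/8\rceil\le k_0,\qquad t=\sqrt{s/8}\ge\max\{1/3,\sqrt\Lambda/8\}.$$

**Splitting the regression function.** Partition the $k_0$ signs that make up $u$ into $s$ groups, each of size at least $k_0/(2s)$. The sum $X$ of a group is symmetric and satisfies $\mathbb EX^4\le3(\mathbb EX^2)^2$. By the Paley–Zygmund inequality, $X\ge\frac12\sqrt{\mathbb EX^2}$ with probability at least $3/32>1/11$. If this happens in every group then $u\ge t$. Hence $\mathbb P(|u|\ge t)\ge11^{-s}$.

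Define the odd functions

$$h_1(z)=\frac{\operatorname{sgn}(z)\,1\{|z|\ge t\}}{\mathbb E[|u|\,1\{|u|\ge t\}]},\qquad h_2(z)=z-h_1(z).$$

They satisfy

$$\mathbb E[uh_1(u)]=1,\qquad\mathbb E[uh_2(u)]=0,\qquad\mathbb E|h_1(u)|\le1/t,\qquad\|h_1\|_\infty\le3\cdot11^s .$$

Consequently

$$\Gamma:=(1+t^{1/(r-1)})(1+\|h_1\|_\infty)\le C\,12^s\le Ce^{\Lambda/2}\le C\min\{\sqrt d,\eta^{-1/2}\}.\tag{7}$$

**Construction.** For a small constant $c_1\le1$, let

$$\alpha=c_1\min\{k^{-1/2},\ \eta^{1-1/r}t^{1/r}\},\qquad\tau_1=(t/\alpha)^{1/(r-1)},\qquad\tau_2=(1/\alpha)^{1/(r-1)} .$$

Put $a_\nu=\alpha/\tau_\nu$ for $\nu=1,2$. Then $a_1\le c_1\eta$ and $a_2=a_1t^{1/(r-1)}\le\alpha$.

Let $x$ be uniform on $\{-1,1\}^d$, with first $d_0$ coordinates $\xi$, and let $\theta^*=\alpha v$. Given $x$, set $y=\tau_\nu\operatorname{sgn}h_\nu(u_v)$ with probability $a_\nu|h_\nu(u_v)|$ for $\nu=1,2$. Otherwise set $y=0$. By (7), the two probabilities sum to at most

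$$(a_1+a_2)\|h_1\|_\infty+a_2\sqrt{k_0}\le c_1\eta\Gamma+c_1\le1$$

when $c_1$ is small. We have $\mathbb E[y\mid x]=\alpha u_v$ and $\|\theta^*\|_1\le1$. Also

$$\mathbb E|y|^r=t\,\mathbb E|h_1(u)|+\mathbb E|h_2(u)|\le2+1/t\le5 .$$

So Assumption 4 holds.

**Bound on $\Delta$.** Fix $f$ with $|f|\le1$, and average it over the last $d-d_0$ coordinates of $x$. Then

$$P_vf=\mathbb Ef(\xi,0)+\sum_{\nu=1,2}\sum_\pm a_\nu\,\mathbb E\big[(f(\xi,\pm\tau_\nu)-f(\xi,0))\,(h_\nu(u_v))_\pm\big].$$

Since $h_\nu$ is odd and $u$ is symmetric, $\mathbb E[u\,(h_\nu(u))_\pm]=\pm\frac12\mathbb E[uh_\nu(u)]$. This vanishes for $\nu=2$. We apply the first inequality of Lemma 11 to each of the four terms and then use (7):

$$\Delta\le Ca_1^2\Big(\frac1d+\frac{\Gamma^2}{d^2}\Big)\le\frac{Cc_1^2\eta^2}d .$$

For small $c_1$, Lemma 10 gives error at least $\alpha/6$. Since $t^{1/r}\ge c\Lambda^{1/(4p)}$, the theorem follows. $\square$

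### D.2 Omitted Proofs in Section 3.2

We repeatedly use $c_\epsilon\ge\epsilon/3$, $1/n\le\sqrt d\,\eta$ and $\|\hat\theta-\theta^*\|_2\le2$.

**Proof of Theorem 3.** In both algorithms $|f_i|\le1$ for every record. For Algorithm 2 this holds because $\|x_i\|_2\le\rho$ implies $\|\bar x_i\|_2\le2R$. Given the coins, the probabilities of a message under two records therefore have ratio at most $(1+c_\epsilon)/(1-c_\epsilon)=e^\epsilon$. No message depends on another.

Each report is used at most once, at cost $O(d)$. Each of the $T\le n$ iterations costs a further $O(d)$. $\square$

**Proof of Theorem 4.** We verify the hypothesis of Lemma 9 with $\beta=0$. Fix $\theta\in\mathbb B_2$. Put $h=\theta-\theta^*$ and $W_i=\exp(\langle g_i,\vartheta\rangle-\|\vartheta\|_2^2/2)$. Note that $\|\vartheta\|_2\le1/2$.

**Step 1: the reports are unbiased for $\Phi$ and $\nabla\Phi$.** Given the record and the coins, $z_i/c_\epsilon$ has mean $f_i$. For real $A$ we have $\mathbb E_\omega[2\cos(A+\omega)e^{-\iota\omega}]=e^{\iota A}$. Since $W_i$ is the density of $\mathcal N(\vartheta,I)$ with respect to $\mathcal N(0,I)$,

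$$\mathbb E_{g_i}\big[W_i\,e^{-\iota\langle g_i,x\rangle/\rho}\big]=e^{-\iota\langle\theta,x\rangle/R}\,e^{-\|x\|_2^2/(2\rho^2)} .$$

These three identities give $\mathbb E\Phi_i(\theta)=\Phi(\theta)$, with $\Phi$ as in (3), and they hold for all $\theta\in\mathbb R^d$.

We have $\nabla\Phi_i(\theta)=\frac\rho R\Phi_i(\theta)(g_i-\vartheta)$. On a neighborhood of $\mathbb B_2$ this is dominated by a multiple of the integrable variable $(1+\|g_i\|_2)e^{\|g_i\|_2}$. We may therefore differentiate under the expectation, which gives $\mathbb E\hat D=\nabla\Phi(\theta)$.

**Step 2: the population gradient.** Let $\varphi(x)=\mathbb E[e^{\iota\zeta/R}\mid x]$. Since $\sigma/R\le1/2$,

$$\operatorname{Re}\varphi(x)\ge\tfrac34\cos\tfrac12-\tfrac14\ge\tfrac25 .$$

If the noise is independent of $x$, then $\varphi$ is constant. If it is conditionally symmetric, then $\varphi$ is real and hence positive. In both cases the argument of $\varphi(x)$ does not depend on $x$.

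Put $w(x)=1_{\mathcal E}\,e^{-\|x\|_2^2/(2\rho^2)}|\varphi(x)|$. On $\mathcal E$ this weight lies in $[1/5,1]$. With $x'$ an independent copy of $x$,

$$|\Phi(\theta)|^2=\big|\mathbb E[w(x)e^{-\iota\langle x,h\rangle/R}]\big|^2=\mathbb E\Big[w(x)w(x')\cos\frac{\langle x-x',h\rangle}R\Big].$$

Write $\operatorname{sinc}a=(\sin a)/a$, with $\operatorname{sinc}0=1$. Differentiating gives

$$-R^2\operatorname{Re}\big(\overline\Phi\,\nabla\Phi\big)=-\frac{R^2}2\nabla|\Phi|^2=H_\theta h,$$

where

$$H_\theta=\frac12\,\mathbb E\Big[w(x)w(x')\operatorname{sinc}\Big(\frac{\langle x-x',h\rangle}R\Big)(x-x')(x-x')^T\Big].$$

When both weights are nonzero, $|\langle x-x',h\rangle|/R\le4\rho/R\le2$. The sinc factor then lies in $[2/5,1]$. Moreover,

$$\tfrac12\,\mathbb E\big[1\{\|x\|_2,\|x'\|_2\le\rho\}(x-x')(x-x')^T\big]=\mathbb P(\mathcal E)^2\operatorname{Cov}(x\mid\mathcal E).$$

Since $\frac1{25}\cdot\frac25\cdot\frac14=\frac1{250}$, Assumption 1 gives $\frac\mu{250}I\preceq H_\theta\preceq\gamma I$.

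**Step 3: the stochastic error.** From (3), $|\Phi|\le1$ and $\|\nabla\Phi\|_2\le\rho/R$. Also $|\hat\Phi|\le1$. Hence

$$\|\hat G_S(\theta)-H_\theta h\|_{(q)}\le R^2\|\hat D-\nabla\Phi\|_{(q)}+\rho R\,|\hat\Phi-\Phi| .\tag{8}$$

Let $m=|S|$, and choose a unit vector $o$ with $\vartheta=\|\vartheta\|_2\,o$. A Gaussian computation gives

$$\mathbb E\big[W_i^2(1+\langle g_i-\vartheta,o\rangle^2)\big]=e^{\|\vartheta\|_2^2}(2+\|\vartheta\|_2^2)\le4 .$$

Projection onto the unit disk does not increase the distance to $\Phi$. So $\mathbb E|\hat\Phi-\Phi|\le4/(c_\epsilon\sqrt m)$.

The real and imaginary parts of $\hat D$ are $2\rho/(Rc_\epsilon)$ times averages of the form in Lemma 8, with $a_i=z_i\cos\omega_i$ and $a_i=-z_i\sin\omega_i$ respectively. The independence condition of that lemma holds because $W_i$ is a function of $\langle g_i,o\rangle$. Thus (8) gives

$$\mathbb E\|\hat G_S(\theta)-H_\theta h\|_{(q)}\le\frac{C\rho R\sqrt{kL}}{\epsilon\sqrt m}.$$

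By Lemma 9, the error is at most $C(1/n+R\eta)\le C(\sqrt d+\sigma)\eta$. $\square$

Theorems 5 and 6 follow from one bound for Algorithm 2.

**Lemma 13.** Suppose Assumption 1 holds and $\mathbb E[\zeta\mid x]=0$. Then Algorithm 2 has error at most $C((\sqrt d+\tau)\eta+\beta)$, where

$$\beta=\sup_{\|v\|_2=1}\mathbb E\big[1_{\mathcal E}\,|\langle x,v\rangle|\,(|y|-\rho-\tau)_+\big].$$

*Proof.* For a standard Gaussian $g$ and a fixed vector $z$, we have $\|z\|_2\,\mathbb E[g\operatorname{sgn}\langle g,z\rangle]=\sqrt{2/\pi}\,z$. Apply this to $g_i$ and to $g_i'$, and use $\mathbb E[1_{\mathcal E}x\zeta]=0$. This gives

$$\mathbb E\hat G_S(\theta)=\mathbb E\big[1_{\mathcal E}\,x(\langle x,\theta\rangle-\tilde y)\big]=H(\theta-\theta^*)+\mathbb E\big[1_{\mathcal E}\,x(y-\tilde y)\big],$$

where $H=\mathbb E[1_{\mathcal E}xx^T]$ satisfies $\frac\mu2I\preceq H\preceq\gamma I$. The last vector has Euclidean norm at most $\beta$.

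Now apply Lemma 8 with $\vartheta=0$, $a_i=z_i$ and $W_i=\langle g_i',(\theta,-1)\rangle$. The variable $W_i$ is independent of $g_i$ and has second moment at most $2$. Hence

$$\mathbb E\|\hat G_S(\theta)-\mathbb E\hat G_S(\theta)\|_{(q)}\le\frac{C\rho R\sqrt{kL}}{\epsilon\sqrt{|S|}} .$$

Lemma 9 completes the proof. $\square$

**Proof of Theorem 5.** On $\mathcal E$ we have $|y|\le\rho+|\zeta|$, so $(|y|-\rho-\tau)_+\le|\zeta|\,1\{|\zeta|>\tau\}$. Since $\Psi(t)/t$ is nondecreasing,

$$\mathbb E\big[|\zeta|\,1\{|\zeta|>\tau\}\mid x\big]\le\frac\tau{\Psi(\tau/\sigma)}\,\mathbb E[\Psi(|\zeta|/\sigma)\mid x]\le\tau\eta .$$

Also $\mathbb E[1_{\mathcal E}|\langle x,v\rangle|]\le\sqrt\gamma$ for unit $v$. Thus $\beta\le\sqrt\gamma\,\tau\eta$, and Lemma 13 gives the result. $\square$

**Proof of Theorem 6.** We bound $\beta$ in each case and apply Lemma 13. In (a) and (b) we use $\mathbb E(|y|-\tau)_+\le M\tau^{1-2p}$.

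(a) Assumption 1 holds by Remark 1. Split the expectation defining $\beta$ according to whether $|\langle x,v\rangle|\le t$. On the complement, use Hölder's inequality with exponents $2p$ and $2p/(2p-1)$, together with the sub-Gaussian tail of $\langle x,v\rangle$. This gives

$$\beta\le tM\tau^{1-2p}+Ce^{-ct^2}.$$

Take $t=C\sqrt\ell$, so that the last term is at most $C\eta$. Since $\tau^{2p}=\sqrt\ell/\eta\ge1$, we obtain $\beta\le C\tau\eta=C\eta^{1-1/(2p)}\ell^{1/(4p)}$.

(b) On $\mathcal E$ we have $|\langle x,v\rangle|\le\rho$. Hence $\beta\le\rho M\tau^{1-2p}\le C\tau\eta=C\eta^{1-1/(2p)}d^{1/(4p)}$.

(c) By Cauchy–Schwarz, $\beta\le\sqrt{\gamma\,\mathbb E[y^21\{|y|>\tau\}]}\le Ce^{-c\tau^2}$. This is at most $C\eta$ when the constant in $\tau$ is large enough. $\square$
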